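# Forbidden Orders in Hierarchical Task Network Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify Hierarchical Task Network planning by the partial orders that decomposition can produce, with no restriction on recursion or on the size and number of methods. For every hereditary class of orders, plan existence with an explicit state space is polynomial-time solvable, NP-complete, or Ackermann-hard, and plan verification is polynomial-time solvable or NP-complete. Five explicit families of orders determine which case applies.

We then study decidability. Four families each make plan existence undecidable. For a class that includes none of them, the problem reduces to reachability in extended branching vector addition systems with ordered merges. It is decidable if the class also omits some matching or some "nest", as do interval orders and all classes of bounded height or width. The four families are the only obstructions in general if and only if that reachability problem, whose status is open, is decidable.

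## 1 Introduction

A *Hierarchical Task Network* (HTN) describes an activity by successive refinement. Serving a dinner may be refined into cooking and laying the table, in either order, followed by bringing out the food. Cooking is refined in turn, possibly in several ways and possibly recursively, until only executable actions remain. The result is a partially ordered set of actions, and a plan arranges them in a sequence.

Two computational problems are central. **Plan Verification** asks whether a given sequence arises in this way, and **Plan Existence** asks whether some executable sequence does. If all networks are totally ordered, the hierarchy is a context-free grammar and parsing techniques apply. With arbitrary partial orders, verification is NP-complete [Behnke et al., 2015] and existence is undecidable [Erol et al., 1996].

Brand, Ganian, Mc Inerney and Wietheger [2025] asked which structural properties of the order lead to tractability. They gave algorithms for primitive networks of bounded generalized partial order width or vertex cover number. They lifted these to hierarchies in which the depth, the method size and the number of initial compound tasks are all bounded. Such hierarchies add only boundedly many tasks and cannot be recursive. We study their question for arbitrary hierarchies, and for every restriction on the order that is preserved when tasks are deleted.

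**Our Contributions.** Fix a hereditary class $\mathcal C$ of partial orders, and consider instances all of whose primitive decompositions have their order in $\mathcal C$. Table 1 summarizes the results. The families it mentions are defined in Section 2.

| Families included in $\mathcal C$ | Verification | Existence |
|---|---|---|
| Neither antichains nor chain pairs | P | P |
| Antichains, but none of chain pairs, matchings, combs, dual combs | NP-complete | NP-complete |
| Matchings, combs or dual combs, but no family of the last row | NP-complete | Ackermann-hard; reduces to EBVASS reachability; decidable if matchings or nests are not included |
| Chain pairs, diamonds, star combs or dual star combs | NP-complete | Undecidable |

*Table 1: The classification. For Plan Existence, the number of states counts towards the input size. EBVASS stands for extended branching vector addition system with states.*

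Theorems 2 and 3 establish the trichotomy and the dichotomy for all hereditary classes. One consequence is a gap in the usual propositional encoding: Plan Existence over $\mathcal C$ is either in NEXPTIME or not primitive recursive.

Theorem 8 concerns decidability. It identifies three obstructions besides the classical pair of chains, one of which has height three. Its main step is a normal form. When the four obstructions are absent, repeated parts of a decomposition can be moved, without changing the plan, until few of them run in parallel. This determines decidability for every class that does not include both matchings and nests. For the remaining classes without an obstruction we obtain a reduction to EBVASS reachability, and for one of them also the converse reduction.

**Related Work.** Known decidable fragments mostly restrict recursion or the position of compound tasks [Erol et al., 1996; Alford et al., 2015]. Dekker and Behnke [2024] connected several such fragments to Petri nets and proved them Ackermann-complete. These restrictions are of a different kind from ours: tail-recursive instances, for example, can produce long parallel chains. Balasubramanian [2026] bounds the number of times a task is interrupted and proves EXPTIME-completeness. Plans in the first row of Table 1 obey such a bound, but those in the other rows need not.

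The lower bounds in Section 3 adapt known ideas from these works, from commutative grammars [Huynh, 1983], and from shuffles of context-free languages [Ogden et al., 1978]. Zetzsche [2021] classifies storage mechanisms by forbidden subgraphs in a similar spirit. Our upper bounds use Presburger arithmetic with stars [Haase and Zetzsche, 2019] and the decidability of reachability in pushdown [Guttenberg et al., 2026] and branching [Bizière et al., 2026] vector addition systems. EBVASS were introduced by Jacquemard et al. [2016], and Bizière et al. list their reachability problem as open.

## 2 Preliminaries

Orders are finite strict partial orders, and suborders are induced. A class is *hereditary* if it is closed under isomorphism and suborders. We write $P;Q$ for the order placing all of $P$ before all of $Q$, and $P\parallel Q$ for the disjoint union. The disjoint union of $k$ copies of $P$ is $k\cdot P$, the dual of $P$ is $P^{op}$, the one-element order is $\bullet$, and the $k$-element chain is $\mathrm{Ch}_k$. Let $\mathrm{Comb}_0(P)$ be empty and let $\mathrm{Comb}_{j+1}(P)=\bullet;(P\parallel \mathrm{Comb}_j(P))$. Our families are:

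- *antichains* $\mathrm{Anti}_k=k\cdot\bullet$;
- *chain pairs* $\mathrm{Two}_k=2\cdot\mathrm{Ch}_k$;
- *matchings* $\mathrm{Match}_k=k\cdot\mathrm{Ch}_2$;
- *combs* $\mathrm{Comb}_k=\mathrm{Comb}_k(\bullet)$, and their duals;
- *diamonds* $\mathrm{Dia}_k=k\cdot(\bullet;\mathrm{Anti}_k;\bullet)$;
- *star combs* $\mathrm{Star}_k=\mathrm{Comb}_k(\mathrm{Anti}_k;\bullet)$, and their duals;
- *nests* $\mathrm{Nest}_0=\bullet$ and $\mathrm{Nest}_{k+1}=(\mathrm{Nest}_k;\mathrm{Nest}_k)\parallel\bullet$.

A class *includes* a family if it contains all its members. Each member is a suborder of the next. Hence a hereditary class that does not include a family omits all its sufficiently large members.

**Hierarchical Task Networks.** A *network* is an order whose elements, the *tasks*, are labeled by *names*. A name is an action or a compound name, and a network is *primitive* if it uses only actions. A *method* $X\to H$ allows a task named $X$ to be replaced by the network $H$, whose tasks inherit its order relations. The empty network $\varepsilon$ is allowed. We regard the initial network as the only method of a name $S$, and call the names and methods a *grammar*.

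In a *decomposition tree*, the children of a compound node are the tasks of one of its methods. Every node counts as its own ancestor. Two nodes are *unrelated* if neither is an ancestor of the other. Unrelated nodes are ordered by $\prec$ or are *parallel*, according to the method at their lowest common ancestor. The action nodes of a tree with root $X$ form a primitive network, called a *decomposition* of $X$. The language $L(X)$ consists of the action sequences of all linearizations of these networks. On languages, $\parallel$ denotes shuffle.

A state is a set of propositions. An action $a$ is executable in a state $s$ if $\mathrm{prec}(a)\subseteq s$, and it leads to $(s\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$.

> **Plan Verification**
> *Input:* A grammar with its actions, a state $s_0$, and an action sequence $p$.
> *Question:* Is $p$ in $L(S)$ and executable in $s_0$?

> **Plan Existence**
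> *Input:* A grammar with its actions, and a state $s_0$.
> *Question:* Is some word of $L(S)$ executable in $s_0$?

An instance is *over* $\mathcal C$ if the order of every decomposition of $S$ lies in $\mathcal C$. We treat this as a promise, and $\mathcal C$ is always fixed and hereditary.

**The State Space.** The *state transition graph* consists of the states reachable from $s_0$ by arbitrary action sequences. We say that the state space is *explicit* when the number of these states is added to the input size. This covers the constant-size state spaces of Brand et al.

Both problems reduce to **Intersection**: given a grammar and a finite automaton $\mathcal A$, is $L(S)\cap L(\mathcal A)$ nonempty? For verification, test executability and let $\mathcal A$ accept only $p$. For existence, let $\mathcal A$ be the state transition graph. There is also a converse.

**Lemma 1.** *Intersection with a $q$-state automaton reduces in polynomial time to Plan Existence with at most $q+1$ states. The orders of the decompositions change only by one new task, which may be inserted into the initial network as any maximal task.*

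*Proof.* Take the automaton without $\varepsilon$-transitions, use its states as propositions, and let $s_0$ consist of its initial state. Turn each letter into a compound name that chooses one transition with that label. The action for a transition from $p$ to $p'$ requires and deletes $p$, and adds $p'$. The new task chooses an accepting state, which it requires and deletes. Nothing is executable after it, so executable plans correspond to accepting runs. ∎

For chain pairs we append the new task to one chain. In all other applications we make it isolated, which stays within a larger member of the family.

**Normal Grammars.** A grammar is *normal* if it has no empty method and every name is reachable from $S$ and has a decomposition. Apart from trivial instances, we may assume this for Intersection over $\mathcal C$.

First remove names without decompositions, together with the methods using them. Then delete tasks whose only decomposition is empty, and remove unreachable names. Finally, replace each empty method by a single new action that the automaton ignores. This preserves the answer, since every linearization of a suborder extends to the whole order. It preserves the promise, since each occurrence of the new action can stand for one task of a nonempty decomposition of its parent.

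In a normal grammar, every partial tree extends to a complete tree with root $S$. This gives the following fact, which we use throughout.

**Observation 1.** *Take pairwise unrelated nodes in a partial decomposition tree of a normal grammar over $\mathcal C$. Replace each by a suborder of a decomposition of its name, for instance by a single task. The resulting order is in $\mathcal C$.*

All upper bounds fix some $k\ge2$ with $\mathrm{Two}_k\notin\mathcal C$. A name is *tall* if one of its decompositions contains $\mathrm{Ch}_k$, and *short* otherwise. Maximum heights, capped at $k$, are computable in polynomial time by fixed-point iteration. Descendants of short nodes are short. By Observation 1, **the tall tasks of every method form a chain**.

## 3 The Complexity Classification

**Theorem 2.** *Let $\mathcal C$ be hereditary. Plan Existence over $\mathcal C$ with an explicit state space is*

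1. *polynomial-time solvable if $\mathcal C$ includes neither antichains nor chain pairs;*
2. *NP-complete if $\mathcal C$ includes antichains but none of chain pairs, matchings, combs and dual combs, with hardness already for three states;*
3. *Ackermann-hard otherwise.*

**Theorem 3.** *Let $\mathcal C$ be hereditary. Plan Verification over $\mathcal C$ is polynomial-time solvable if $\mathcal C$ includes neither antichains nor chain pairs, and NP-complete otherwise.*

Plan Verification is always in NP [Behnke et al., 2015]. The remaining claims follow from Lemmas 4, 5 and 7.

**Lower Bounds.**

**Lemma 4.** *The hardness claims of Theorems 2 and 3 hold. If $\mathcal C$ includes chain pairs, then Plan Existence over $\mathcal C$ is undecidable.*

*Proof. Antichains.* For verification, reduce from Exact Cover. Each set is an isolated task that decomposes into $\varepsilon$ or into the antichain of its elements. The plan lists the universe, and actions have no preconditions or effects.

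For existence, reduce from Subset Sum with numbers $w_i$ and target $t$. Methods $Y_{j+1}\to Y_j\parallel Y_j$ generate antichains whose sizes are given in binary. Let the $i$-th task produce zero or $w_i$ copies of $a$, and let another task produce $t$ copies of $b$. Leave all tasks unordered and apply Lemma 1 to $(ab)^*$.

*Chain pairs.* Undecidability is the construction of Erol et al. [1996]. Run two context-free grammars in parallel over disjoint copies of an alphabet. The automaton requires the word to consist of pairs, each a letter followed by its copy. This expresses nonemptiness of the intersection of the two languages.

For verification, take a CNF formula with clauses $1,\dots,m$. Use actions $(j,i,b)$ for each clause $j$, variable $i$ and bit $b$. For an assignment $\alpha$, let $r_j(\alpha)$ list the actions $(j,i,\alpha(i))$, with $i$ increasing for odd $j$ and decreasing for even $j$. The initial network has two parallel tasks.

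- The first generates the chains $r_1(\alpha_1)\cdots r_m(\alpha_m)$ in which $\alpha_1=\alpha_2$, $\alpha_3=\alpha_4$, and so on, and each $\alpha_j$ satisfies clause $j$.
- The second generates the chains $r_1(\beta_1)\cdots r_m(\beta_m)$ in which $\beta_2=\beta_3$, $\beta_4=\beta_5$, and so on.

The equalities are palindromic, so both languages have context-free grammars of polynomial size. The plan lists all actions once, in the same order of clauses and variables. It is a shuffle of two such chains exactly when each $\beta_j$ is the complement of $\alpha_j$. This forces all $\alpha_j$ to agree, and is possible exactly when the formula is satisfiable.

*Matchings and combs.* Call a word over letters $+_c,-_c$ *matched* if, for each $c$, its letters $+_c$ can be matched bijectively to later letters $-_c$. Deciding whether an automaton accepts a matched word is reachability in vector addition systems. This is Ackermann-hard [Czerwiński and Orlikowski, 2021; Leroux, 2021]. Together with $X\to\varepsilon$, each of the schemes

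$$X\to X\parallel(+_c;-_c),\qquad X\to +_c;(-_c\parallel X),\qquad X\to(+_c\parallel X);-_c$$

generates exactly the matched words. Their decompositions are matchings, combs and dual combs, respectively. Apply Lemma 1. ∎

**The Polynomial Case.**

**Lemma 5.** *If $\mathrm{Anti}_k,\mathrm{Two}_k\notin\mathcal C$, then a context-free grammar for $L(S)$ is computable in polynomial time from a normal grammar over $\mathcal C$. Hence Intersection over $\mathcal C$ is in P.*

*Proof.* An order with no chain or antichain of size $k$ has fewer than $k^2$ elements. So short names generate only words of length less than $k^2$. Moreover, fewer than $k^2$ leaves are parallel to any tall node, since a $k$-chain among them would give $\mathrm{Two}_k$.

For tall $X$ and $|w|<k^2$, introduce a nonterminal $[X,w]$, intended to generate words of $L(X)\parallel\{w\}$. Consider a method of $X$, and add $w$ as an extra isolated task. A *configuration* records the downward-closed set of started tasks and the remaining word of each unfinished started task. The latter tasks form an antichain, and the method has width less than $k$. Thus there are polynomially many configurations.

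An *elementary move* either emits the next letter of a started task, or starts a short task whose predecessors are finished and chooses its word. A tall task $Y$ whose predecessors are finished is executed in one step. This step chooses a sequence of elementary moves emitting a word $v$ with $|v|<k^2$, outputs $[Y,v]$ in place of $v$, and only then marks $Y$ finished.

We obtain an automaton of polynomial size that accepts when all tasks are finished. Its words are the right-hand sides for $[X,w]$, and its states serve as auxiliary nonterminals. The languages of short names are computed beforehand, by fixed-point iteration with the same automata.

All moves respect the order, so $[X,w]$ generates only words of $L(X)\parallel\{w\}$. Conversely, fix a linearized tree and a tall node named $X$. Consider the factor from its first to its last leaf, and let $w$ consist of the letters of this factor that are not below the node. These letters are parallel to the node, so $|w|<k^2$. The corresponding factors of its tall children are disjoint. Induction on the tree now shows that $[X,w]$ generates the factor. Thus $[S,\varepsilon]$ generates $L(S)$ when $S$ is tall, and otherwise $L(S)$ has already been listed. ∎

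**The NP Case.** Excluding combs bounds the alternation between series and parallel composition. To state the consequence, let a *bag* be a task described by a context-free grammar over actions. Its decompositions are the antichains formed by the letters of a generated word. Bags count as short.

**Lemma 6.** *Suppose that $\mathcal C$ omits $\mathrm{Two}_k$, $\mathrm{Match}_k$, $\mathrm{Comb}_k$ and $\mathrm{Comb}_k^{op}$. Given a normal grammar of size $n$ over $\mathcal C$, one can compute in polynomial time a rank in $\{0,\dots,8k\}$ for each name, and one of the following descriptions for each compound name $X$.*

1. *A context-free grammar whose terminals are nonempty networks of lower-rank tasks. The decompositions of $X$ are those of the networks $B_1;\dots;B_m$ for generated words $B_1\cdots B_m$. This description is used only for tall $X$.*
2. *A list of networks with at most $kn$ tasks, each task being a bag or of lower rank. The decompositions of $X$ are those of the listed networks.*

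*Proof.* Draw an arc $X\to Y$ for each task named $Y$ in a method of $X$. Give it type $s$ if the task is comparable to some other task of the method, and type $p$ if it is incomparable to some other task. An arc may have both types or neither.

No walk has a subsequence of $4k$ arcs with alternating types. Such a subsequence would contain $2k-1$ successive pairs of types $s,p$. In $k$ of them, the comparable sibling lies on the same side of the walk. These siblings and the corresponding incomparable siblings form $\mathrm{Comb}_k$ or its dual.

Let $a(X)$ and $b(X)$ be the greatest lengths of alternating subsequences on walks from $X$ that begin with type $s$ and type $p$, respectively. Give $X$ rank $1+a(X)+b(X)$, and give actions rank $0$. Both $a$ and $b$ are nonincreasing along arcs, so an arc between names of equal rank preserves both. If such an arc has type $s$, then $a(X)>b(X)$. If it has type $p$, then $b(X)>a(X)$.

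Consequently, the methods of $X$ have the form

$$B_0;Y_1;B_1;\dots;Y_r;B_r\quad\text{if }a(X)>b(X),\qquad B\parallel Y_1\parallel\dots\parallel Y_r\quad\text{otherwise}.$$

Here the $Y_i$ have the same values of $a$ and $b$ as $X$, and the *blocks* $B,B_i$ have only lower-rank tasks. Treat nonempty blocks as terminals of a context-free grammar. The decompositions of $X$ are then obtained by composing the blocks of a generated word in series, or in parallel, respectively.

In the series case, this is description 1 if $X$ is tall. If $X$ is short, every generated word has fewer than $k$ blocks, and we list these words.

In the parallel case, call a block *flat* if all its decompositions are antichains. A generated word has fewer than $k$ non-flat blocks, since otherwise $\mathrm{Match}_k$ arises. For each sequence $\beta$ of fewer than $k$ non-flat blocks, restrict the grammar to words whose non-flat subsequence is $\beta$. Discard $\beta$ if no word remains. Otherwise erase the non-flat blocks, and expand the flat blocks by reading them and their methods as words. This gives a bag of polynomial size. List its parallel composition with the blocks of $\beta$. ∎

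We use two known results.

- The Parikh image of a context-free grammar has an existential Presburger formula computable in polynomial time [Verma et al., 2005].
- Extend existential Presburger arithmetic by the operator that maps a set $V$ of vectors to the set $V^*$ of its finite sums. For each fixed nesting depth of this operator, satisfiability is in NP [Haase and Zetzsche, 2019].

**Lemma 7.** *Under the assumptions of Lemma 6, Intersection over $\mathcal C$ is in NP.*

*Proof. Short tasks.* Unfolding description 2 partitions any decomposition of a short task into at most $g=(kn)^{8k}$ *cells*. A cell is a single action or the contents of a bag. Each cell is an antichain, and two cells are either completely ordered or completely incomparable.

A *phasing* of a primitive network is a strictly order-preserving map to $\{1,\dots,m\}$. Its *profile* counts the occurrences of each action in each phase. For a short task $U$, let $\Phi_m(U)$ be the set of profiles of phasings of its decompositions. We define it by an existential formula.

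- For an action, choose its phase.
- For a bag, require the sum over all phases to lie in the Parikh image.
- For a compound name, take the disjunction over its listed networks.
- For a network, add profiles of its tasks and impose the *order condition*: whenever $t\prec t'$ and $i\ge i'$, either $t$ has no action in phase $i$ or $t'$ has none in phase $i'$.

The recursion has constant depth, so the formula has size polynomial in $n$ and $m$.

*Runs.* Let $\mathcal A$ be an automaton, possibly with $\varepsilon$-transitions. Let $\Psi(X,\mathcal A,p,q)$ be the set of transition-count vectors of runs from $p$ to $q$ on words of $L(X)$. We use the same notation for networks, and define these sets by induction on rank. For the empty network, the set is the Parikh image of a regular language of transitions.

Let $H$ be a network from Lemma 6. Its tall tasks form a chain $T_1\prec\dots\prec T_r$. Let $U_1,\dots,U_s$ be its short tasks, and put $m=r+sg+1$. Build $\mathcal A'$ from $m$ copies of $\mathcal A$, one per phase. Add $\varepsilon$-transitions from each state to its copy in the next phase. Also give each letter transition a *silent duplicate* labeled $\varepsilon$, which will represent an action of a short task.

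The formula for $\Psi(H,\mathcal A,p,q)$ chooses states $z_0=(p,1),z_1,\dots,z_r$ of $\mathcal A'$ and vectors

$$y_i\in\Psi(T_i,\mathcal A',z_{i-1},z_i),\qquad y_{r+1}\in\Psi(\varepsilon,\mathcal A',z_r,(q,m)),\qquad x_j\in\Phi_m(U_j).$$

States are encoded by variables, with one disjunction over pairs of states for each $i$. There are two constraints.

1. For each action and phase, the number of corresponding silent duplicates in $\sum_i y_i$ equals the entry of $\sum_j x_j$.
2. The order condition holds for $H$, where the profile of $T_i$ is read from the letter transitions in $y_i$.

The output vector counts all copies and duplicates of each transition of $\mathcal A$.

Given a solution, concatenate the runs and project them to $\mathcal A$. Assign the positions arising from silent duplicates to actions of the short tasks with the same label and phase. Phases never decrease along the run, so the resulting word is in $L(H)$.

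Conversely, take a run on a word of $L(H)$. Start a new phase after the last action of each cell and of each tall task. This uses at most $m$ phases and separates all ordered cells and tall tasks. It therefore gives a solution.

For a name with description 2, take the disjunction over its networks. For description 1, apply the usual triple construction to the context-free grammar, with terminals $(B,p',q')$. Its Parikh formula gives the number $c_{B,p',q'}$ of occurrences of each terminal. Require

$$(y_{B,p',q'},\,c_{B,p',q'})\in\{(y,1):y\in\Psi(B,\mathcal A,p',q')\}^*,$$

and output the sum of the vectors $y_{B,p',q'}$. This is exact because consecutive blocks interact only through the state between them.

Each decrease in rank enlarges the automaton and the formula polynomially and adds at most one level of stars. There are at most $8k$ decreases. Testing whether $\Psi(S,\mathcal A,p,q)$ is nonempty for an initial $p$ and an accepting $q$ is therefore in NP. ∎

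The state transition graph has at most exponential size. Without an explicit state space, cases 1 and 2 of Theorem 2 thus give EXPTIME and NEXPTIME upper bounds.

The theorem also settles both measures of Brand et al. when they bound all decompositions of an unrestricted hierarchy. Generalized partial order width at most one falls under case 2, while width two is undecidable. Vertex cover number at most $c$ bounds the height and excludes $\mathrm{Match}_{c+1}$, so the hereditary closure of these orders also falls under case 2.

## 4 The Boundary of Decidability

An *EBVASS* has finitely many states, $d$ counters, a set of rules, and a set $\chi\subseteq\{1,\dots,d\}^3$ of *merges*. It derives pairs $(q,x)$ with $x\in\mathbb N^d$ as follows, where $e_i$ is a unit vector.

- A leaf rule derives $(q,0)$.
- A unary rule derives $(q,x+z)$ from $(p,x)$, where $z$ is $0$ or $\pm e_i$ and $x+z\ge0$.
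- A binary rule derives $(q,x_1+x_2+\sum_t n_te_{t_3})$ from $(p_1,x_1+\sum_t n_te_{t_1})$ and $(p_2,x_2+\sum_t n_te_{t_2})$. Here $x_1,x_2\in\mathbb N^d$, and $n_t\in\mathbb N$ is arbitrary for each $t\in\chi$.

*Reachability* asks whether a given pair $(q,0)$ is derivable. Our merges are ordered, in that they distinguish the two premises. The symmetric merges of Jacquemard et al. [2016] are a special case. If $\chi=\emptyset$, we have a branching vector addition system, for which reachability is decidable [Bizière et al., 2026]. Reachability is also decidable for pushdown automata with nonnegative counters and no zero tests [Guttenberg et al., 2026].

**Theorem 8.** *Let $\mathcal C$ be hereditary.*

1. *If $\mathcal C$ includes chain pairs, diamonds, star combs or dual star combs, then Plan Existence over $\mathcal C$ is undecidable.*
2. *Otherwise it reduces computably to EBVASS reachability. It is decidable if, in addition, $\mathcal C$ omits some matching or some nest.*
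3. *There is a hereditary class including none of the four families such that EBVASS reachability reduces to Plan Existence over that class.*

**Three Further Obstructions.** Chain pairs were treated in Lemma 4. The next lemma completes part 1.

**Lemma 9.** *Plan Existence over $\mathcal C$ is undecidable if $\mathcal C$ includes diamonds, star combs or dual star combs.*

*Proof.* Automata with three integer counters and zero tests simulate two-counter machines. To decrement a counter only if it is positive, first decrement it. Then repeatedly move one unit to the initially empty third counter, and test the first for zero. Move the units back in the same way. From a nonnegative value, this succeeds exactly when that value was positive.

We may assume that accepting runs end with all counters zero. Write the operations on counter $c$ as $+_c$ and $-_c$, and a zero test as $\mathit{close}_c\,\mathit{open}_c$. Begin with all letters $\mathit{open}_c$ and end with all letters $\mathit{close}_c$. We obtain an automaton in whose words the opening and closing letters of each counter alternate and enclose all its operations. A word describes a valid run exactly when each such pair encloses equally many $+_c$ and $-_c$.

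Use the methods $P_c\to\varepsilon$, $P_c\to P_c\parallel +_c\parallel -_c$ and $X\to\varepsilon$, together with one of the schemes

$$X\to X\parallel(\mathit{open}_c;P_c;\mathit{close}_c),$$
$$X\to \mathit{open}_c;((P_c;\mathit{close}_c)\parallel X),$$
$$X\to((\mathit{open}_c;P_c)\parallel X);\mathit{close}_c.$$

The decompositions are suborders of diamonds, star combs and dual star combs, respectively. Each scheme generates every valid word. For the last two, apply the methods in the order of the opening letters, or in the reverse order of the closing letters.

Conversely, each application puts its opening letter before its closing letter. By alternation and induction on $i$, the $i$-th opening and closing letters of $c$ come from the same application. They enclose exactly the operations on $c$ generated by that application, and these are balanced. Apply Lemma 1. ∎

**Moving Repetitions.** For part 2, fix $k$ such that $\mathcal C$ omits $\mathrm{Two}_k$, $\mathrm{Dia}_k$, $\mathrm{Star}_k$ and $\mathrm{Star}_k^{op}$. Take a normal grammar over $\mathcal C$.

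We first simplify recursion among short names. Consider a strongly connected component of short names in the graph that links each name to the names in its methods. In a method of this component, every task from the same component is isolated. Otherwise, going around a cycle $k$ times would produce a $k$-chain. Give the remainder of each such method, if nonempty, a new name.

A name of the component then produces a parallel composition of these new names, with multiplicities in the Parikh image of a context-free language. By Parikh's theorem [1966], some finite automaton has the same image. Use its states as names, with methods $X\to X'\parallel Z$ and $X\to Z$ for its transitions, and remove useless names. This preserves the decompositions and normality. We may therefore assume:

> Every method of a short name $X$ either avoids the component of $X$, or is $X'\parallel Z$ with $X'$ inside that component and $Z$ outside it.

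The short nodes of a tree now split into *pools*, which are maximal downward paths with names in one component. A short node is *pumped* if it has a proper descendant with the same name. Repeating that cycle shows that the name has a decomposition containing $\mathrm{Anti}_k$. The edge from a node to a child $c$ is *heavy* if some sibling parallel to $c$ has a pumped node in its subtree.

**Lemma 10.** *Let the grammar have $\nu$ names. Every word of $L(S)$ has a decomposition tree with at most $16k^2\nu$ heavy edges on each root-to-leaf path.*

*Proof.* Fix a word $w\in L(S)$. A *timed tree* for $w$ is a decomposition tree with a label-preserving bijection from its leaves to the positions of $w$. In addition, every node $v$ has a *window* $(\ell(v),r(v)]\subseteq(0,|w|]$ with integer endpoints, subject to three conditions:

- the window of a leaf contains its position;
- the window of a child is contained in that of its parent;
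- siblings $v\prec v'$ satisfy $r(v)\le\ell(v')$.

The last inequality then holds for all nodes $v\prec v'$. Hence a timed tree witnesses $w\in L(S)$. Conversely, a linearized tree can be timed by taking the spans of its nodes.

Among timed trees for $w$ with the fewest nodes, maximize the total length of the windows. Subject to this, maximize the sum of the squared pool sizes.

No window can be enlarged. Thus the root has window $(0,|w|]$. For any other node $v$, the value $r(v)$ is the minimum of its parent's right endpoint and the left endpoints of its later siblings. The symmetric statement holds for $\ell(v)$. In particular, all nodes of a pool have the same window. We also obtain the following property and its mirror image.

$(\ast)$ If $r(v)<|w|$, then $r(v)=\ell(t)$ for some $t\succ v$ that is a sibling of an ancestor of $v$.

*Claim. If two unrelated pumped nodes have the same name, neither window contains the other.*

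Suppose that the window of $x$ is contained in that of $x'$. If they are equal, choose the notation so that the pool of $x$ is no larger than that of $x'$. Let $y$ be a proper descendant of $x$ with the same name. It belongs to the pool of $x$.

Cut out the subtree of $x$ except for the subtree of $y$, and let $y$ take the place of $x$. Insert the removed part directly above $x'$. Give the moved nodes of the pool the window of $x'$, and keep all other windows and all leaf positions. The methods at the moved pool nodes have no order constraints, so the result is a timed tree for $w$ with the same number of nodes. If the containment was strict, the total window length increases. Otherwise that length is unchanged and the sum of squared pool sizes increases. This proves the claim.

Now suppose that a path has more than $16k^2\nu$ heavy edges. Write them from top to bottom as $(u_i,c_i)$, and choose a pumped node $x_i$ in the subtree of a sibling parallel to $c_i$. At least $16k^2$ of these nodes have the same name. By the claim, their left endpoints are distinct, and their right endpoints are in the same order. The Erdős–Szekeres theorem gives $4k$ of them along which both endpoints strictly increase, or both strictly decrease. The cases are dual, so assume the first and renumber them $1,\dots,4k$.

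For $i<4k$, property $(\ast)$ gives $t_i\succ x_i$ with $\ell(t_i)=r(x_i)<r(x_{i+1})$. Thus $t_i$ does not follow $x_{i+1}$. Since $t_i$ is a sibling of an ancestor of $x_i$, it must lie strictly below $u_i$. It is outside the subtree of $c_i$, which is parallel to $x_i$. It cannot follow $c_i$, because $x_{i+1}$ lies below $c_i$. It cannot precede $c_i$, because then $x_i\prec c_i$. Therefore **$t_i$ is parallel to $c_i$**.

For $i>1$, the mirror image of $(\ast)$ gives $s_i\prec x_i$ with $r(s_i)=\ell(x_i)>\ell(x_{i-1})$. Thus $s_i$ does not precede $x_{i-1}$, and it lies strictly below $u_{i-1}$. Since $s_i\prec x_i$ and $x_i$ is parallel to $c_i$, the node $s_i$ is unrelated to $c_i$ and does not follow it. Therefore **$s_i$ precedes $c_i$ or is parallel to it**.

Among the indices $2,4,\dots,4k-2$, choose $k$ for which the same alternative holds. For chosen indices $i<j$, the whole triple $s_j\prec x_j\prec t_j$ lies below $c_i$. Replace each $x_i$ by $\mathrm{Anti}_k$ and each $s_i,t_i$ by one task. If $s_i$ precedes $c_i$, we obtain $\mathrm{Star}_k$. If it is parallel to $c_i$, we obtain $\mathrm{Dia}_k$. Both contradict Observation 1. ∎

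**Thread Grammars.** A *thread grammar* has only methods of the forms

$$X\to\varepsilon,\qquad X\to a,\qquad X\to Y;Z,\qquad X\to Y\parallel N,$$

where the *thread* $N$ is a nonempty primitive network. We use longer expressions as abbreviations. A node using the last form is a *thread node*.

A *fork* of depth $1$ is a thread node. A fork of depth $j+1$ consists of a thread node and two forks of depth $j$ whose top nodes are unrelated descendants of it.

We run one argument in three settings.

- In the *general* setting, all thread grammars are admissible.
- In the *nest-free* setting, $\mathrm{Nest}_k\notin\mathcal C$. A thread grammar is admissible if it comes with a bound on the depth of forks in its trees.
- In the *matching-free* setting, $\mathrm{Match}_k\notin\mathcal C$. Only antichains are admissible as threads. We additionally call an edge to $c$ heavy if the subtrees of the siblings parallel to $c$ together contain two ordered leaves.

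In the last setting, a path has fewer than $k$ additional heavy edges, since their pairs of leaves form a matching. So in every setting Lemma 10 holds with the bound $h=16k^2\nu+k$.

Let $\mathcal T$ be the class of images of languages of admissible thread grammars under finite-state transducers. Transducers may be nondeterministic, and each transition reads and writes at most one letter. For a finite set $W$ of admissible threads, let $W^{\parallel}$ be the language of all parallel compositions of finitely many copies of its members. Let $\mathcal P$ be the class of transducer images of the languages $W^{\parallel}$. With arbitrary threads, this is a standard description of Petri net languages.

**Lemma 11.** *Both classes contain the finite languages and are closed under transducers. The following also hold effectively.*

1. *$\mathcal P$ is closed under union and shuffle, and $\mathcal T$ is closed under shuffle with languages of $\mathcal P$.*
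2. *An admissible thread grammar with additional terminal rules $X\to K$, where $K\in\mathcal T$, generates a language of $\mathcal T$. Such a rule produces any word of $K$ as a chain.*
3. *Assign languages of $\mathcal T$ to a chain of tasks in a network, and languages of $\mathcal P$ to its other tasks. The order-respecting interleavings of words from these languages form a language of $\mathcal T$, and of $\mathcal P$ if the chain is empty.*

*Proof.* The first sentence holds because transducers compose and can output any finite language. In what follows, rename the underlying alphabets to be disjoint.

For (1), join the two sets of threads. For $\mathcal T$, instead add a start name with methods $S'\to S$ and $S'\to S'\parallel N$ for $N\in W$. This increases the fork depth by at most one. Use the union of the transducers for union, and their asynchronous product for shuffle.

For (2), write each terminal language as $K_i=\tau_i(L(S_i))$. Replace its rule by $X\to\mathit{begin}_i;S_i;\mathit{end}_i$. The intervals between matching delimiters are disjoint. Each contains one word of $L(S_i)$, interleaved with letters of outer threads. A transducer simulates $\tau_i$ in each such interval, erases the delimiters, and copies outer letters whenever they occur. Its image is the required language. The fork depth is at most the outer bound plus the greatest inner bound.

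For (3), tag each letter with its task. Concatenate the languages of the chain using (2), and shuffle with the others using (1). For $t\prec t'$, no letter tagged $t'$ may precede one tagged $t$. A transducer checks this and removes the tags. ∎

**Lemma 12.** *In each of the three settings, $L(S)$ belongs effectively to $\mathcal T$.*

*Proof.* Let $L_j(X)$ consist of the words having a tree with root $X$ and at most $j$ heavy edges per path. Then $L(S)=L_h(S)$. Call a tree *small* if its root is short and it has no pumped node. No name repeats on a path of such a tree, so there are finitely many small trees.

*Short names.* We construct $P_X\in\mathcal P$ with $L_h(X)\subseteq P_X\subseteq L(X)$, working upwards through the strongly connected components. Actions are immediate.

The pool at a compound root produces parallel tasks $Z_1,\dots,Z_m$ and ends with a method $H$. All these tasks, including those of $H$, belong to lower components. Record each $Z_i$ either by its name or by an admissible thread that is the decomposition of a small tree for $Z_i$. The possible records ending with $H$ form a regular language. For each sequence $\beta$ of at most $h$ names, take the records whose name subsequence is $\beta$ and erase the names. This gives a regular language $R_{\beta,H}$ of sequences of threads. The language

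$$\bigcup_{N_1\cdots N_r\in R_{\beta,H}}L(N_1\parallel\dots\parallel N_r)$$

is in $\mathcal P$. Indeed, add to each thread an isolated marker identifying it. A transducer checks that the markers spell a word of $R_{\beta,H}$ and erases them.

Shuffle this language with $P_Z$ for each entry $Z$ of $\beta$, and with the language obtained from $H$ by Lemma 11(3). Let $P_X$ be the union over $\beta$ and $H$. All its words belong to $L(X)$. In a tree witnessing membership in $L_h(X)$, at most $h$ edges of the root's pool are heavy. The sibling at every other pool edge has a small tree whose decomposition is an admissible thread. Hence $L_h(X)\subseteq P_X$.

*Tall names.* For $j=0,\dots,h$ we construct $T_X^j\in\mathcal T$ with $L_j(X)\subseteq T_X^j\subseteq L(X)$. Put $T_X^{-1}=\emptyset$.

Take a method of a tall name $X$. In every possible way, replace some short tasks by decompositions of small trees, and partition the resulting network into a sequence of subnetworks

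$$H_0,\quad F_1\parallel N_1,\quad H_1,\quad\dots,\quad F_r\parallel N_r,\quad H_r.$$

We require that no task precedes a task of an earlier part, that each $F_i$ is one tall task, and that each $N_i$ is empty or an admissible thread. Let $K_i$ be the language of $H_i$ when tall names $Y$ are interpreted by $T_Y^{j-1}$ and short names $Z$ by $P_Z$. Since tall tasks form a chain, $K_i\in\mathcal T$. Add the rule

$$X\to K_0;(F_1\parallel N_1);K_1;\dots;(F_r\parallel N_r);K_r.$$

Let $T_X^j$ be the language generated from $X$ by these finitely many rules. Each rule respects its original method, so $T_X^j\subseteq L(X)$.

Conversely, take a linearized tree with at most $j$ heavy edges per path. Expand every child of the root whose tree is small. Let the $F_i$ be the tall children reached by edges that are not heavy. Every task parallel to $F_i$ is now primitive, and in the matching-free setting these tasks form an antichain. Let $N_i$ consist of those executed between the first and last actions of $F_i$.

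Every other task lies entirely before, between or after these spans, because the other compound tasks are comparable to all the $F_i$. This defines the $H_i$. Their tall tasks are reached by heavy edges, so their subtrees have at most $j-1$ heavy edges per path. Induction on the tree, applied to the $F_i$, gives $L_j(X)\subseteq T_X^j$.

It remains to bound forks in the nest-free setting. A thread node of these rules corresponds to a tall node in a partial tree of the original grammar, with a parallel leaf in the subtree of a sibling. Unrelated tall nodes are ordered. Suppose that there is a fork of depth $2k+1$, with nodes $u_\sigma$ indexed by binary words and corresponding leaves $t_\sigma$. Consider the leaves with $\sigma\in\{00,10\}^{\le k}$. Those whose index begins with $\sigma00$ lie below $u_{\sigma0}$, and those whose index begins with $\sigma10$ lie below $u_{\sigma1}$. These two groups are ordered, and $t_\sigma$ is parallel to both. The leaves thus form $\mathrm{Nest}_k$, a contradiction.

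Lemma 11(2) now gives $T_X^j\in\mathcal T$. Finally, $L(S)$ equals $T_S^h$ or $P_S$. ∎

**From Threads to Counters.** Inverse images of regular languages under transducers are effectively regular. Lemma 12 therefore reduces Intersection over $\mathcal C$ to Intersection for admissible thread grammars. The next two lemmas, proved in the appendix, complete Theorem 8.

**Lemma 13.** *Intersection for thread grammars reduces to EBVASS reachability. It is decidable if all threads are antichains, or if a bound on the fork depth is given.*

Let $\mathcal S$ be the smallest class that contains the empty order and is closed under series composition and under parallel composition with a chain of at most two elements.

**Lemma 14.** *The class $\mathcal S$ is hereditary and includes none of the four families of Theorem 8. EBVASS reachability reduces to Plan Existence over $\mathcal S$.*

For example, Plan Existence over a hereditary class of bounded height is decidable exactly when the class does not include diamonds. Over interval orders, which are the orders without $\mathrm{Match}_2$, it is decidable and Ackermann-hard.

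## 5 Concluding Remarks

A few forbidden patterns determine whether HTN planning with an explicit state space is polynomial, NP-complete or Ackermann-hard, however the hierarchy is organized. The decidability classification falls short in one place. For classes that include both matchings and nests but none of the four obstructions, we prove decidability only on the assumption that EBVASS reachability is decidable. By Lemma 14, that assumption is necessary to cover all of them.

Our upper bounds for Intersection also apply to the State Reachability problem of Brand et al., by letting the automaton accept every continuation once the target is reached. Our lower bounds use the requirement that all tasks are executed, and we leave the classification for partial execution open. The Ackermann-hardness proofs also use an unbounded number of states, so a finer analysis for constant state spaces remains to be done.

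## Appendix: Proof Details

**Proof of Lemma 13.** If all threads are antichains, split them into successive one-action threads. Otherwise replace each thread method by one method per linearization of its thread. In either case, threads are now words. Let $\mathcal A$ have no $\varepsilon$-transitions.

*The reduction to EBVASS.* Add a name $E$ with $E\to\varepsilon$, and add $X\to X;E$ and $X\to E;X$ for every compound name $X$. This changes no language. Use states $(X,p,q)$, where $p,q$ are states of $\mathcal A$, and one counter for each nonempty factor of a thread. View a counter vector $x$ as a multiset of words, and let $L(x)$ be their shuffle. The rules are as follows.

- A method $X\to a$ or $X\to\varepsilon$ gives a leaf rule for each pair $p,q$ connected by that word.
- For each transition $(p,a,q)$, a leaf rule and an increment, using an auxiliary state, derive $((E,p,q),e_a)$.
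- A method $X\to Y;Z$ gives binary rules combining $(Y,p,q')$ and $(Z,q',q)$ into $(X,p,q)$.
- A method $X\to Y\parallel w$ gives unary rules from $(Y,p,q)$ to $(X,p,q)$ that decrement counter $w$.

The merges are the triples $(u,v,uv)$ of counters. We claim that $((X,p,q),x)$ is derivable exactly when $\mathcal A$ has a run from $p$ to $q$ on a word of $L(X)\parallel L(x)$.

Each rule preserves this property, which proves one direction. For the other, use induction on the decomposition tree. At $Y;Z$, cut the word between the actions of $Y$ and those of $Z$. Each word of $x$ lies on one side or splits into two factors, which a merge joins again. At $Y\parallel w$, add $w$ to $x$. At a terminal method, remove the letters belonging to $x$ from the two ends, one at a time, using $E$.

Taking $X=S$ and $x=0$ gives the reduction. If all threads have length one, there are no merges, and reachability is decidable by Bizière et al. [2026].

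*Bounded fork depth.* Let $j$ be the bound. We build a pushdown automaton with counters that traverses a decomposition tree from left to right and feeds the emitted actions to $\mathcal A$. Actions outside threads are emitted when visited. The word of a thread must be emitted between entering and leaving its node.

For each *level* $\lambda\in\{1,\dots,j\}$, the finite control has a mode, initially *down*. It may switch to *up* at any time. There are counters $D_{\lambda,v}$ and $U_{\lambda,v}$ for all factors $v$ of threads, including $\varepsilon$.

- To enter a thread node with word $w$, choose a level $\lambda$ in down mode and a factorization $w=w'w''$. Store them on the stack, and increment $D_{\lambda,w'}$ and $U_{\lambda,\varepsilon}$.
- While $\lambda$ is in down mode, a unit may move from $D_{\lambda,av}$ to $D_{\lambda,v}$, emitting $a$.
- While $\lambda$ is in up mode, a unit may move from $U_{\lambda,v}$ to $U_{\lambda,va}$, emitting $a$.
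- To leave the node, require up mode and decrement $D_{\lambda,\varepsilon}$ and $U_{\lambda,w''}$.

The mode returns to down exactly when the outermost open node of level $\lambda$ is left. That node is flagged on the stack when it is entered.

Consider the period during which such an outermost node is open. All nodes of level $\lambda$ in this period are entered before the switch and left after it. The numbers of $D$-units and $U$-units of this level both equal the number of its open nodes, so all units are consumed within the period. Hence the $D$-unit created by a node emits its entire word $w'$ between that node's entry and the switch. The $U$-unit consumed by the node emits $w''$ between the switch and that node's exit. Together they emit its thread during its visit, and all emitted thread letters are accounted for. Thus the automaton emits only words of the grammar.

Conversely, take a word and its tree. Give each thread node as its level the greatest depth of a fork with that top node. Below a node of level $\lambda$, the nodes of level $\lambda$ lie on one path, since two unrelated ones would give a deeper fork. Switch the mode on entering the lowest node of this path, and split the threads of the path at that moment. This gives a run emitting the word. Decidability follows from Guttenberg et al. [2026]. ∎

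**Proof of Lemma 14.** Heredity follows by induction on the construction of an order in $\mathcal S$. The same induction shows that no such order has two mutually incomparable suborders that each have at least three elements and a connected comparability graph. Large members of all four families have two such suborders.

Given an EBVASS, introduce for each counter $i$ two *offers* $O_i^{\ell},O_i^{r}$ and two *claims* $c_i^{\ell},c_i^{r}$. A claim is an action. An offer decomposes into a chain consisting of its own opening and closing actions. The automaton accepts sequences of triples, each formed by the opening action of an offer, the corresponding claim, and the closing action.

Write $H^{+i}$ for a choice between $H;O_i^{\ell}$ and $O_i^{r};H$. Use a name $X_q$ for each state, and start with the name of the target state. A leaf rule gives $X_q\to\varepsilon$. Unary rules with effects $0$, $e_i$ and $-e_i$ give, respectively,

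$$X_q\to X_p,\qquad X_q\to X_p^{+i},\qquad X_q\to X_p\parallel c_i^{\ell}.$$

A binary rule with premises $p_1,p_2$ and conclusion $q$ gets a new name $Y$ and the methods

$$X_q\to Y,\qquad Y\to X_{p_1};X_{p_2},\qquad Y\to\bigl(Y\parallel(c_{i_1}^{\ell};c_{i_2}^{r})\bigr)^{+i_3}\quad\text{for }(i_1,i_2,i_3)\in\chi.$$

All decompositions lie in $\mathcal S$, also after adding the isolated task of Lemma 1. The offers in a decomposition form a chain.

Given a derivation of the target, follow the individual counter units. Represent a unit by a right offer if it is consumed as the right operand of a merge, and by a left offer otherwise. Execute each claim inside the offer of the unit it consumes. This is an accepted linearization.

Conversely, an accepted linearization matches claims bijectively to offers. A claim executed inside an offer is parallel to it. The offer therefore descends from the compound task parallel to the claim in its method. Contracting the $Y$-paths gives a tree of EBVASS rule applications. Each offer represents a unit, whose *origin* is the application at which the offer is introduced. A decrement thus consumes a unit originating in the subtree of its premise.

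For a merge method, the matched left offer precedes the matched right offer. A left offer follows everything else derived from the method that introduces it, and a right offer precedes everything else so derived. Hence the two offers are introduced at unrelated nodes. Their origins lie in the left and right subtrees, respectively, of a binary application at or below the one to which the merge method belongs. Perform the merge at that application, which is allowed because $\chi$ is available at every binary rule.

Every unit is now created at or below its origin. It is consumed exactly once, above its origin and from the correct premise. Counting the units that have been created but not yet consumed gives a valid derivation with counter vector zero at the root. Lemma 1 completes the reduction. ∎
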